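# How many moments must be verified? The price of a uniform oracle property in GMM with many moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment selection procedures match the oracle GMM estimator when invalid moments are detectably invalid, and no procedure based on the sample alone can match it uniformly. This paper determines how much outside information closes the gap. The researcher may check individual moments, and a check reveals without error whether a moment is valid. For i.i.d. data with $k=o(\sqrt n)$ smooth, well-conditioned doubtful moments and an identifying set of trusted moments, we construct an estimator that is asymptotically equivalent to efficient GMM on all valid moments, uniformly over the number and size of the violations. Up to a factor that may diverge arbitrarily slowly, it needs at most
$$s+\sqrt{k/\log\{e+k/(1+s)^2\}}$$
checks, where $s$ is the unknown number of invalid moments. Redundant moments and grossly invalid moments can be left out of both counts. In Gaussian models with evenly spread information and $s=o(k)$, this order is necessary. With a smaller order of checks, honest tests have no more worst-case power than the one-sided test based on the trusted moments.

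*JEL classification:* C12, C13, C36

*Keywords:* GMM; Many moments; Moment selection; Oracle property; Uniform inference; Verification

## 1. Introduction

Users of the generalized method of moments (GMM) often trust a few moment conditions and have doubts about many others. Cheng and Liao (2015) show that a penalized estimator can find the valid and relevant moments among the doubtful ones and behave as if they had been known. Their theory requires every violation to be large relative to sampling error. They leave open how to conduct inference that is robust to selection mistakes.

Without further information, robustness and oracle efficiency are incompatible. The oracle property is not uniform (Leeb and Pötscher, 2005, 2008), and honest confidence intervals gain little from moments whose violations are unrestricted (Armstrong and Kolesár, 2021). It seems to follow that a researcher who wants the precision of a thousand moments must defend a thousand assumptions.

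This paper shows that far fewer need to be defended. Researchers can often examine a single moment at some cost, for instance by establishing whether one court assigned cases at random or one site followed the protocol. We model such an examination as a *check* that reveals whether the moment is valid and nothing else. We then ask how many checks make the oracle property uniform. The answer is governed by
$$Q(r,s)=s+\sqrt{\frac{r}{\log\{e+r/(1+s)^2\}}}.\tag{1.1}$$
Here $r$ counts the valid moments that matter for efficiency, and $s$ counts the invalid moments that do not stand out in the sample.

There are three main results.

1. In a Gaussian experiment with a well-conditioned covariance matrix, $O(1+Q(r,s))$ checks reproduce the oracle estimator to any fixed accuracy, whatever the violations are. The procedure knows neither $r$ nor $s$ (Theorem 3.1).
2. Suppose a fixed share of the information lies outside the $r$ most important moments, $r\to\infty$ and $s=o(r)$. Then $O(Q(r,s))$ checks cannot make the error vanish. If each moment carries only $O(1/r)$ of the information, $o(Q(r,s))$ checks give no gain in worst-case power over the one-sided test that uses the trusted moments (Theorem 3.2).
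3. The first result extends to smooth nonlinear GMM with i.i.d. data and $k=o(\sqrt n)$. The interval with the oracle length then has correct coverage, uniformly over all violations (Theorem 3.4).

When few violations are hidden, $m$ checks therefore support roughly $m^2\log m$ moments. Moments that are fixed in advance support only themselves. The gain comes from letting the data and a randomization device choose what to check.

Consistent moment selection originates with Andrews (1999). Shrinkage versions are due to Liao (2013), Cheng and Liao (2015), Caner et al. (2018) and Chang et al. (2023), all under conditions that separate invalid from valid moments. Cheng et al. (2019) and Armstrong et al. (2025) control risk uniformly but give up oracle efficiency. Other work restores valid inference by restricting the violations. Armstrong and Kolesár (2021) bound them, Guo (2023) assumes a valid majority or plurality, and Kolesár et al. (2015) and Kline (2026) assume orthogonality or exchangeability. For a Gaussian location parameter with a minority of shifted observations, Kotekal and Gao (2025) and Wang et al. (2026) obtain optimal rates for estimation and for adaptive intervals. We leave the violations unrestricted and pay with checks.

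Scrutiny of a few influential instruments is already recommended for shift-share designs by Goldsmith-Pinkham et al. (2020). The closest theoretical work is by Gouleakis et al. (2018). They show that verifying $O(1/\epsilon)$ records, sampled in proportion to their size, certifies a sum to relative accuracy $\epsilon$. With $\epsilon=r^{-1/2}$, their idea explains the square root in (1.1). Our last step uses that idea with the estimator of Horvitz and Thompson (1952), which Zrnic and Candès (2024) also use to choose which labels to collect. Our first step uses Gaussian data splitting, as in Rasines and Young (2023). The uniform oracle property, the tail sampling that yields the logarithm, and the matching lower bound are, to our knowledge, new.

Section 2 presents the model and the procedure, and Section 3 states the theory. Section 4 treats linear instrumental variables (IV), and Section 5 concludes. Proofs are in the Appendix.

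We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The number of nonzero entries of $b$ is $\|b\|_0$, and $a_J$ is the vector $a$ with its entries outside $J$ set to zero. The variable $\xi$ is standard normal with distribution function $\Phi$. We put $z_p=\Phi^{-1}(p)$ and $\Psi(\tau)=\Pr(|\xi|>\tau)$. The constant $C\ge1$ is fixed.

## 2. A verification-based GMM estimator

### 2.1. Moment conditions and checks

The data $Z_1,\dots,Z_n$ are i.i.d. The moment function $g=(g_S',g_D')'$ consists of a fixed number of trusted moments and $k\ge 1$ doubtful moments, indexed by $D=\{1,\dots,k\}$. As in Cheng and Liao (2015),
$$\mathbb E[g_S(Z,\theta_o)]=0,\qquad \mathbb E[g_D(Z,\theta_o)]=\beta.$$
The first equation identifies $\theta_o$, whose dimension is fixed. The slackness vector $\beta$ is unrestricted. The valid set is $V=\{\ell:\beta_\ell=0\}$, and the invalid set is $B=D\setminus V$. We estimate the first coordinate $\theta_{o,1}$. The other coordinates can be treated in turn.

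A check of moment $\ell$ reveals whether $\ell\in V$. A *procedure* sees the data, chooses moments to check, stops, and reports an estimate or an interval. It may randomize, and each choice may depend on earlier answers. The number of distinct moments checked is $N$.

### 2.2. The Gaussian experiment and two counts

Estimate $(\theta_o,\beta)$ by efficient GMM with $\beta$ free. Let $X$ be $\sqrt n$ times the estimate of $\theta_{o,1}$, and let $T$ collect the $t$-statistics of the slackness parameters. Section 3.3 justifies the approximation
$$\begin{pmatrix}X\\T\end{pmatrix}\sim \mathcal N\left(\begin{pmatrix}h\\b\end{pmatrix},\Sigma\right),\qquad h\in\mathbb R,\quad b\in\mathbb R^k.\tag{2.1}$$
Here $h$ is the rescaled target, $b_\ell$ is violation $\ell$ measured in standard errors, and $V=\{\ell:b_\ell=0\}$.

**Assumption 2.1.** Model (2.1) holds. The matrix $\Sigma$ is known and has eigenvalues in $[C^{-1},C]$. The matrix $R=\mathrm{Var}(T)$ has unit diagonal.

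For $J\subset D$, let $a(J)$ minimize $\mathrm{Var}(X-a'T)$ over vectors supported on $J$. Let $v(J)$ be the minimum, and put
$$X_J=X-a(J)'T.$$
The conservative estimator is $X_\emptyset=X$, and the oracle estimator is $X_V$. The oracle uses all valid moments, including those that are relevant only jointly. For our scalar target, the information measure of Cheng and Liao (2015) is $\mu_\ell=v(\emptyset)-v(\{\ell\})$.

A sequence of procedures has the *uniform oracle property* if, for every $\epsilon>0$, its estimate $\hat h$ satisfies
$$\sup_{h,b}\Pr\nolimits_{h,b}(|\hat h-X_V|>\epsilon)\to0.$$

For a tolerance $\gamma>0$, define
$$r_\gamma(b)=\min\{\|a\|_0:\|a-a(V)\|\le\gamma\},\qquad s_\gamma(b)=\sum_{\ell\in B}e^{-\gamma b_\ell^2}.\tag{2.2}$$
The first count is at most the number of valid moments with nonzero efficient weight. Moments that are redundant given the other valid moments do not enter it. The second count is at most $|B|$, and it is at most one if every violation exceeds $\sqrt{\gamma^{-1}\log k}$ standard errors.

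Our running example is the *balanced design*
$$R=I_k,\qquad \mathrm{Cov}(X,T_\ell)=k^{-1/2},\qquad \mathrm{Var}(X)=2.\tag{2.3}$$
In this design $a_\ell(D)=k^{-1/2}$, and the doubtful moments halve the variance when they are all valid.

### 2.3. Why a few checks can be enough

We first argue heuristically in design (2.3). A violation of $u$ standard errors shifts $X_D$ by $u/\sqrt k$. A bias of order one therefore needs about $\sqrt k/u$ such violations.

Suppose we check $m$ moments drawn from those with $|T_\ell|>\tau$. For small $u$, each invalid moment is drawn with probability near $(m/k)\cosh(\tau u)$. The expected number of discoveries is smallest when $u$ is near $1/\tau$, and it is then of order $m\tau/\sqrt k$. Since $\tau$ can be of order $\sqrt{\log k}$, about $\sqrt{k/\log k}$ checks should expose any harmful pattern.

The next result is an exact form of this argument. Put $\kappa_\alpha=\sup_{t>0}t^{-1}\log\{\Pr(|t+\xi|>z_{1-\alpha/2})/\alpha\}$.

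**Proposition 2.1.** *Let Assumption 2.1 hold. Choose $\tau_\ell\in[0,\infty]$ such that*
$$\Pr(|t+\xi|\le\tau_\ell)\le\exp\{-\kappa_\alpha\|R\|\,|a_\ell(D)t|/\sqrt{v(D)}\}\quad\text{for all }t,$$
*and list the moments with $|T_\ell|>\tau_\ell$. For every $(h,b)$, with probability at least $1-\alpha$, either a listed moment is invalid or the interval $X_D\pm z_{1-\alpha/2}\sqrt{v(D)}$ covers $h$.*

**Remark 2.1.** Numerically, $\kappa_{0.05}\approx1.254$. In design (2.3) with $k=1000$, the choice $\tau_\ell=2.57$ meets the condition. Under correct specification, the list then has about ten entries. The proposition involves no checks, so the list can simply be reported with the usual interval as the assumptions that need defending.

### 2.4. The procedure

Proposition 2.1 does not say what to do when a listed moment is invalid. The following procedure handles every case. Fix $\delta\in(0,1/2)$ and put $\kappa=\delta^{-3}$. All sampling uses fresh randomization.

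**Step 1 (screening).** Draw $\zeta\sim\mathcal N(0,R)$ and form
$$T^{(1)}=\frac{\delta T+\zeta}{\sqrt{1+\delta^2}},\qquad T^{(2)}=\frac{T-\delta\zeta}{\sqrt{1+\delta^2}}.$$
Keep the set $K=\{\ell:|T^{(1)}_\ell|^2\le8\log(1/\delta)\}$.

**Step 2 (weights).** Start from $J=K$ and repeat the following round.

- Check $\lceil\delta^{-7}\rceil$ indices drawn independently with probabilities proportional to $a_\ell(J)^2$. Let $\hat w$ be $\|a(J)\|^2$ times the fraction that are invalid, with $\hat w=0$ if $a(J)=0$.
- If $\hat w\le3\delta^2$, end the rounds.
- Otherwise check the moments of $J$ in decreasing order of $|a_\ell(J)|$. Continue until the invalid ones encountered have squared weights totalling at least $\delta^2$, or until $J$ is exhausted. Delete those invalid moments from $J$.

Let $a$ be the final $a(J)$ with as many of its smallest entries as possible set to zero, subject to $\|a-a(J)\|\le4C\delta$. Put $r=\|a\|_0$. If $r=0$, the sets in the next two steps are empty.

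**Step 3 (tail sampling).** Call $\tau\in\{1,2,4,\dots\}$ a *level* if $\Psi(\tau)\ge\kappa/\sqrt r$. Define
$$L_\tau=\{\ell:0<|a_\ell|\le\tau/\sqrt r\},\qquad W_\tau(t)=\frac{t^2\,1\{|t|>\tau\}}{\tau^2\Psi(\tau)}.$$
Go through the levels from the largest down. At level $\tau$, sample each $\ell\in L_\tau$ independently with probability
$$1-\exp\{-\kappa|a_\ell|W_\tau(T^{(2)}_\ell)/\tau\},$$
and check the sample. Stop at the first level whose sample contains no invalid moment, and set $L=L_\tau$. If there is no such level, set $L=\emptyset$.

**Step 4 (correction).** Let $H=\{\ell:a_\ell\ne0\}\setminus L$ and $y_\ell=a_\ell T^{(2)}_\ell$. Sample and check each $\ell\in H$ independently with probability $p_\ell=\min(1,\kappa|y_\ell|)$. Let $\hat t$ be the largest $t\in(0,1]$ with
$$\hat F(t)\equiv\sum_{\ell\text{ sampled and invalid}}\frac{\min(|y_\ell|,t)}{p_\ell}\le1.$$
Draw and check a second sample from $H$ with probabilities $p_\ell^*=\min\{1,\kappa\max(|y_\ell|,y_\ell^2/\hat t\,)\}$. Let $\hat\Delta$ be the sum of $y_\ell/p_\ell^*$ over its invalid members. Report
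$$\hat h=X-a'T^{(2)}+\hat\Delta,\qquad \hat v=(1,-a')\Sigma(1,-a')'.$$

The procedure does not try to recover $V$. Step 3 establishes that the invalid moments left in $L$ are jointly harmless. Step 4 estimates and removes the effect of those in $H$.

## 3. Asymptotic theory

### 3.1. The oracle property and the number of checks

**Theorem 3.1.** *For every $\epsilon>0$ there are $\delta,\gamma>0$ and $M<\infty$, depending only on $\epsilon$ and $C$, with the following property. Under Assumption 2.1, for all $k$, $h$ and $b$, the procedure of Section 2.4 satisfies*

*(a) $\Pr_{h,b}\{|\hat h-X_V|+|\hat v-v(V)|>\epsilon\}\le\epsilon$;*

*(b) $\Pr_{h,b}\{N>M[1+Q(r_\gamma(b),s_\gamma(b))]\}\le\epsilon$.*

**Remark 3.1.** Part (a) places no condition on $b$. A difficult pattern of violations raises the number of checks and leaves the accuracy guarantee intact. For fixed $c>0$, the bound is of order $\sqrt{r/\log r}$ when $s\le r^{1/2-c}$, and of order $s$ when $s\ge\sqrt r$.

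### 3.2. Lower bounds

Consider a sequence of experiments that satisfy Assumption 2.1. The following bounds cover all adaptive and randomized procedures.

**Theorem 3.2.** *Let $r_n\to\infty$ and $0\le s_n=o(r_n)$ be integers.*

*(a) Suppose $r_\gamma(0)>r_n$ for a fixed $\gamma>0$. If a procedure has the uniform oracle property and $m_n=O(Q(r_n,s_n))$, then*
$$\inf_{\|b\|_0\le s_n}\Pr\nolimits_{0,b}(N\le m_n)\to0.$$

*(b) Suppose $\max_\ell\mu_\ell=O(1/r_n)$. Let a procedure report a set $CI$ with $\liminf_n\inf_{h,b}\Pr_{h,b}(h\in CI)\ge1-\alpha$. If $m_n=o(Q(r_n,s_n))$, then for every fixed $t$,*
$$\limsup_n\inf_{\|b\|_0\le s_n}\Pr\nolimits_{0,b}(t\notin CI,\ N\le m_n)\le\limsup_n\Phi\Big(\frac{|t|}{\sqrt{v(\emptyset)}}-z_{1-\alpha}\Big).$$

**Corollary 3.3.** *Suppose $k\to\infty$, $s_n=o(k)$, and $r_\gamma(0)\ge ck$ for some fixed $\gamma,c>0$, as in design (2.3). A procedure with the uniform oracle property and*
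$$\inf_{h,\ \|b\|_0\le s_n}\Pr\nolimits_{h,b}(N\le m_n)\to1$$
*exists if and only if $m_n/Q(k,s_n)\to\infty$.*

**Remark 3.2.** The bound in Theorem 3.2(b) is the power of the one-sided test based on $X$ alone. In design (2.3), the value of the doubtful moments therefore changes completely at the order $Q(k,s_n)$. Above that order they deliver full oracle precision. Below it they add nothing to worst-case one-sided power. With $s_n=0$, both lower bounds hold at the correctly specified model.

**Remark 3.3.** A set $F$ of checks fixed in advance must contain nearly all the efficient weight. To see this, let $d=a(D)_{D\setminus F}$ and suppose $\|d\|\ge\gamma$. The answers are the same at $b=0$ and $b=d$, and the two laws are contiguous. A procedure that matches $X_D$ at $b=0$ thus also matches it at $b=d$. But at $b=d$ the difference $X_V-X_D$ is normal with variance at least $\gamma^2/C$, by Lemma A.1. In design (2.3), a fixed set must therefore contain $(1-o(1))k$ moments.

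### 3.3. Nonlinear GMM

Let $\Omega=\mathrm{Var}[g(Z,\theta_o)]$ and $\Gamma=\mathbb E[\partial g(Z,\theta_o)/\partial\theta']$. Let $\mathcal P_n$ be a family of distributions of $Z$.

**Assumption 3.1.** We have $k^2/n\to0$, and the following hold on $\mathcal P_n$.

(i) The eigenvalues of $\Omega$ and $\Gamma_S'\Gamma_S$ lie in $[C^{-1},C]$, and $\|\Gamma\|\le C$.

(ii) $\mathbb E[\{u'(g(Z,\theta_o)-\mathbb Eg(Z,\theta_o))\}^4]\le C$ for every unit vector $u$.

(iii) Each $g_\ell$ is twice continuously differentiable on the ball $\|\theta-\theta_o\|\le C^{-1}$. With suprema over this ball, $\mathbb E[\sup\|\partial g_\ell\|^2+\sup\|\partial^2g_\ell\|^2]\le C$.

(iv) Some estimator based on $g_S$ is root-$n$ consistent, uniformly over $\bigcup_n\mathcal P_n$.

None of these conditions restricts $\beta$.

To build $(X,T)$, set aside $n_0=\lceil n(k^2/n)^{1/8}\rceil=o(n)$ pilot observations. From them compute the estimator $\tilde\theta$ in (iv). Compute also the sample Jacobian $\hat\Gamma$ and the centered sample covariance $\hat\Omega$ at $\tilde\theta$. Put
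$$\hat G=\begin{bmatrix}\hat\Gamma_S&0\\ \hat\Gamma_D&-I_k\end{bmatrix},\qquad \hat\Lambda=(\hat G'\hat\Omega^{-1}\hat G)^{-1}\hat G'\hat\Omega^{-1}.$$
Let $\bar g$ average the other $n_1=n-n_0$ observations. Let $\chi$ be an independent standard normal vector, and put $\eta_n=(k^2/n)^{1/16}$. Define the slightly perturbed one-step estimator
$$\begin{pmatrix}\dot\theta\\ \dot\beta\end{pmatrix}=\begin{pmatrix}\tilde\theta\\0\end{pmatrix}-\hat\Lambda\{\bar g(\tilde\theta)+n_1^{-1/2}\eta_n\hat\Omega^{1/2}\chi\}.\tag{3.1}$$
Assign it the covariance matrix $(1+\eta_n^2)\hat\Lambda\hat\Omega\hat\Lambda'/n_1$. This gives $X=\sqrt{n_1}\dot\theta_1$, the $t$-statistics $T$, and their assigned covariance $\hat\Sigma$. Run the procedure with $\hat\Sigma$, and set $\hat\theta_1=\hat h/\sqrt{n_1}$.

Let the subscript $+$ select the trusted moments and the valid doubtful moments. The influence function of efficient GMM on these moments is
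$$\psi_V(Z)=-e_1'(\Gamma_+'\Omega_+^{-1}\Gamma_+)^{-1}\Gamma_+'\Omega_+^{-1}g_+(Z,\theta_o),$$
where $e_1$ is the first unit vector. Define $v(V)$, $r_\gamma$ and $s_\gamma$ from the population version of $\Sigma$. In these definitions $b_\ell=\sqrt n\beta_\ell/\sigma_\ell$, where $\sigma_\ell^2$ is the asymptotic variance of $\sqrt n\dot\beta_\ell$.

**Theorem 3.4.** *Let Assumption 3.1 hold, and take any $\omega_n\to\infty$ and $\gamma_n\to0$. If $\delta=\delta_n\to0$ slowly enough, then uniformly over $\mathcal P_n$:*

*(a) $\sqrt n(\hat\theta_1-\theta_{o,1})=n^{-1/2}\sum_{i=1}^n\psi_V(Z_i)+o_p(1)$ and $\hat v=v(V)+o_p(1)$;*

*(b) the coverage probability of $\hat\theta_1\pm z_{1-\alpha/2}\sqrt{\hat v/n}$ converges to $1-\alpha$;*

*(c) $\Pr\{N\le\omega_n[1+Q(r_{\gamma_n},s_{\gamma_n})]\}\to1$.*

**Remark 3.4.** The lower bounds apply to GMM without any approximation. Take $Z\sim\mathcal N((\theta,\beta')',\Sigma)$. Let $g_S$ be the first coordinate of $Z$ minus $\theta$, and let $g_D$ be the remaining coordinates. This model satisfies Assumption 3.1 for a suitable constant when $k^2/n\to0$, and its sufficient statistic follows (2.1).

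## 4. Example: a linear IV model

Let $Y_1=Y_2\theta_o+u$. There is one trusted instrument $Z_0$ and there are $k$ doubtful instruments. Write $\mathbf Z=(Z_0,Z_1,\dots,Z_k)'$, and let $g=\mathbf Z(Y_1-Y_2\theta)$ and $\pi=\mathbb E[\mathbf ZY_2]$.

Suppose that $\mathbb Eu^8$, $\mathbb EY_2^4$ and $\sup_{\|c\|=1}\mathbb E(c'\mathbf Z)^8$ are bounded. Suppose also that $|\pi_0|$ and the smallest eigenvalue of $\Omega$ are bounded away from zero. The Cauchy–Schwarz inequality then gives Assumption 3.1(i)–(iii), and the simple IV estimator gives (iv). Theorem 3.4 applies whenever $k=o(\sqrt n)$.

To interpret the count, let $\Omega=I$ and $\beta=0$. Then
$$v(J)=\Big(\pi_0^2+\sum_{\ell\in J}\pi_\ell^2\Big)^{-1},\qquad |a_\ell(D)|=v(D)\,|\pi_\ell|\sqrt{1+\pi_\ell^2/\pi_0^2}.$$
Up to a change of tolerance, $r_\gamma$ is thus the number of instruments needed to approximate the first stage. Irrelevant instruments add nothing to it. If $r\to\infty$ instruments have $|\pi_\ell|=r^{-1/2}$ and the rest are irrelevant, then $\omega_n\sqrt{r/\log r}$ checks suffice. Theorem 3.2 shows that this order cannot be lowered in the associated Gaussian experiment.

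## 5. Conclusion

With exact checks of individual moments, the oracle property of moment selection can be made uniform over all violations. In the well-conditioned models studied here, its cost is governed by (1.1). The cost is slightly below the square root of the number of relevant moments, plus the number of invalid moments that the sample fails to expose.

The theory idealizes a check as error-free, however small the violation. The constants in Section 2.4 were chosen for short proofs, and only Proposition 2.1 is calibrated for direct use. Fallible checks, dependent data and non-smooth moments are not covered.

## Appendix A. Proofs of Proposition 2.1 and Theorem 3.1

The notation $x\lesssim y$ hides a constant that depends only on $C$. The notation $O_\delta$ hides one that also depends on $\delta$.

We use the following case of Theorem 1 of Chen et al. (2015). If $T$ is Gaussian with correlation matrix $R$, $\rho\ge\|R\|$ and $f_\ell\ge0$, then $\mathbb E\prod_\ell f_\ell(T_\ell)\le\prod_\ell\{\mathbb Ef_\ell(T_\ell)^\rho\}^{1/\rho}$. Since $\rho\ge1$, functions with values in $[0,1]$ satisfy
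$$\mathbb E\prod_\ell f_\ell(T_\ell)\le\prod_\ell\{\mathbb Ef_\ell(T_\ell)\}^{1/\rho}.\tag{A.1}$$

**Proof of Proposition 2.1.** Put $t=|a(D)'b|/\sqrt{v(D)}$. By (A.1), the probability that no invalid moment is listed is at most $e^{-\kappa_\alpha t}$. The interval misses $h$ with probability $\Pr(|t+\xi|>z_{1-\alpha/2})\le\alpha e^{\kappa_\alpha t}$. The two events are independent, because $X_D$ is uncorrelated with $T$. ∎

**Lemma A.1.** *For $J'\subset J\subset D$, we have $\|a(J)\|\le C$,*
$$v(J')-v(J)\ge C^{-1}\|a(J)_{J\setminus J'}\|^2\quad\text{and}\quad\|a(J)-a(J')\|\le C\|a(J)_{J\setminus J'}\|.$$

**Proof.** For $c$ supported on $J$,
$$\mathrm{Var}(X-c'T)=v(J)+(c-a(J))'R(c-a(J)).$$
The choice $c=0$ gives the first claim. The choice $c=a(J')$ gives $v(J')-v(J)\ge C^{-1}\|a(J)-a(J')\|^2$, which implies the second. The choice $c=a(J)_{J'}$ gives $v(J')-v(J)\le C\|a(J)_{J\setminus J'}\|^2$, and the third follows. ∎

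**Lemma A.2.** *For $\tau\ge1$, $0\le x\le\Psi(\tau)$ and $u\in\mathbb R$,*
$$\mathbb Ee^{-xW_\tau(u+\xi)}\le e^{-x(1+\tau^2u^2)/128}.$$
*Moreover, $\mathbb EW_\tau(\xi)\le3$ and $\mathbb EW_\tau(u+\xi)\le(1+u^2)/\Psi(\tau)$.*

**Proof.** First let $|u|\le2\tau$. The probability $\Pr(|u+\xi|>\tau)$ increases in $|u|$. Comparing with the mean $u/2$ and using the Gaussian likelihood ratio gives
$$\Pr(|u+\xi|>\tau)\ge\Psi(\tau)\cosh(\tau u/2)e^{-u^2/8}\ge\tfrac12\Psi(\tau)e^{\tau|u|/4}.$$
On this event $1-e^{-xW_\tau}\ge x/\{2\Psi(\tau)\}$. The expectation is therefore at most $1-(x/4)(1+\tau^2u^2/32)$, which gives the bound.

Now let $|u|>2\tau$. Put $\nu=x/\{\tau^2\Psi(\tau)\}\le1$ and $q=e^{-\nu u^2/8}$. The event $|u+\xi|\le|u|/2$ has probability at most $e^{-u^2/8}/2\le q/2$. Outside it, $e^{-xW_\tau}\le q$. Hence the expectation is at most
$$q+\tfrac12q(1-q)\le\sqrt q=e^{-\nu u^2/16}.$$
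Since $\tau^4\Psi(\tau)\le\mathbb E\xi^4=3$, we have $\nu u^2\ge x\tau^2u^2/3\ge x(1+\tau^2u^2)/6$. This again gives the bound.

The Mills ratio bound yields $\mathbb E[\xi^2\mid|\xi|>\tau]\le\tau^2+2$, so $\mathbb EW_\tau(\xi)\le3$. The last claim follows from $W_\tau(t)\le t^2/\Psi(\tau)$. ∎

**Lemma A.3.** *Condition on everything before Step 4, and let $\tilde s\ge|B\cap H|$. With probability at least $1-4/\kappa$, the first sample has two properties: $1/\hat t\le2(1+\tilde s)$, and, given that sample, $\hat\Delta$ has mean $\sum_{B\cap H}y_\ell$ and variance at most $2/\kappa$.*

**Proof.** Let $F(t)=\sum_{B\cap H}\min(|y_\ell|,t)$. Both $F$ and $\hat F$ are continuous and nondecreasing. We have $\mathbb E\hat F(t)=F(t)$. Terms with $p_\ell=1$ have no variance, and the others are at most $1/\kappa$. Hence $\mathrm{Var}\,\hat F(t)\le F(t)/\kappa$.

At $t_1=1/\{2(1+\tilde s)\}$ we have $F(t_1)\le1/2$. By Chebyshev's inequality, $\hat t\ge t_1$ except with probability $2/\kappa$. If $F(1)>2$, choose $t_2$ with $F(t_2)=2$. Then $\hat F(t_2)>1$, and so $\hat t<t_2$, except with probability $2/\kappa$. Outside these exceptional events $F(\hat t)\le2$.

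Given the first sample, $\hat\Delta$ is unbiased. Its variance is at most
$$\sum_{\ell\in B\cap H:\ p_\ell^*<1}y_\ell^2/p^*_\ell\le F(\hat t)/\kappa.\qquad∎$$

**Proof of Theorem 3.1.** The vectors $T^{(1)}$ and $T^{(2)}$ are independent, and each has covariance $R$. The mean of $T^{(2)}$ is $\bar b=b/\sqrt{1+\delta^2}$. We discard a fixed number of events, each of probability $\lesssim\delta$.

*Screening.* Put $\tilde s=\sum_{K\cap B}(1+b_\ell^2)$ and $\gamma=\delta^2/10$. The inequality $\Pr(|u+\xi|\le t)\le e^{t^2/2-u^2/4}$ gives $\Pr(\ell\in K)\le\delta^{-4}e^{-\delta^2b_\ell^2/8}$. Hence $\mathbb E\tilde s=O_\delta(s_\gamma(b))$. A valid moment is dropped with probability at most $\delta^4$. By Markov's inequality we may assume that
$$\tilde s=O_\delta(s_\gamma(b)),\qquad\|a(V)_{V\setminus K}\|\le\delta.\tag{A.2}$$

*Weights.* By Lemma A.1, each round except the last either raises $v(J)$ by at least $\delta^2/C$ or removes all invalid moments. Since $v(J)\le C$, there are at most $C^2\delta^{-2}+2$ rounds.

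In each round, $\hat w$ is conditionally unbiased for $w=\|a(J)_B\|^2$ and has variance $\lesssim\delta^7$. By Chebyshev's inequality and a union bound, we may assume that $|\hat w-w|\le\delta^2$ in every round.

A round that continues then has $w>2\delta^2$. Invalid moments with $a_\ell(J)^2<\delta^2/\tilde s$ contribute at most $\delta^2$ to $w$. The ordered search therefore ends among the moments with $a_\ell(J)^2\ge\delta^2/\tilde s$, and there are at most $C^2\tilde s/\delta^2$ of those. Step 2 thus uses $O_\delta(1+\tilde s)$ checks.

The last round has $w\le4\delta^2$, and $J\cap V=K\cap V$. By Lemma A.1 and (A.2),
$$\|a(J)-a(V)\|\le\|a(J)-a(K\cap V)\|+\|a(K\cap V)-a(V)\|\le3C\delta.$$
So $a(J)$ is within $4C\delta$ of a vector with $r_\gamma(b)$ nonzero entries. It follows that
$$r\le r_\gamma(b),\qquad\|a-a(V)\|\le7C\delta,\qquad\|a\|\le C.\tag{A.3}$$
From now on we condition on Steps 1 and 2. This does not change the law of $T^{(2)}$.

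*Tail sampling.* Imagine that a sample is drawn at every level, whether or not the level is reached. Call a level *clean* if its sample has no invalid member. Put
$$A_\tau=\sum_{B\cap L_\tau}|a_\ell|,\qquad E_\tau=\sum_{B\cap L_\tau}|a_\ell|\bar b_\ell^2.$$
Both are nondecreasing in $\tau$. On $L_\tau$ we have $\kappa|a_\ell|/\tau\le\kappa/\sqrt r\le\Psi(\tau)$. Lemma A.2 and (A.1) then give
$$\Pr(\tau\text{ is clean})\le\exp\{-c\kappa(A_\tau/\tau+\tau E_\tau)\},\qquad c=1/(128C).\tag{A.4}$$

Call a level *harmful* if $A_\tau E_\tau\ge\delta^2$ or $A_\tau\ge\tau^2$. Over levels of the second kind, (A.4) sums to at most $\sum_\tau e^{-c\kappa\tau}\lesssim1/\kappa$.

If there are levels of the first kind, let $\tau_0$ be the smallest, and put $\sigma=(A_{\tau_0}/E_{\tau_0})^{1/2}$. For $\tau\ge\tau_0$,
$$A_\tau/\tau+\tau E_\tau\ge A_{\tau_0}/\tau+\tau E_{\tau_0}\ge\delta(\sigma/\tau+\tau/\sigma).$$
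The levels are powers of two, so (A.4) sums over them to at most $2\sum_{j\ge0}e^{-c\kappa\delta2^j}\lesssim1/(\kappa\delta)$. We may therefore assume that no harmful level is clean.

At a level that is not harmful, the Cauchy–Schwarz inequality shows that $\sum_{B\cap L_\tau}y_\ell$ has mean at most $(A_\tau E_\tau)^{1/2}<\delta$ in absolute value. Its variance is at most
$$CA_\tau\tau/\sqrt r\le C\tau^3\Psi(\tau)/\kappa.$$
These variances sum to $\lesssim\delta^3$. By Chebyshev's inequality and a union bound, we may assume that
$$\Big|\sum_{B\cap L}y_\ell\Big|\le2\delta.\tag{A.5}$$

*Part (a).* We have
$$\hat h-X_V=a(V)'(T-T^{(2)})+(a(V)-a_V)'T^{(2)}-\sum_{B\cap L}y_\ell+\Big(\hat\Delta-\sum_{B\cap H}y_\ell\Big).$$
The first term is unconditionally centered and has variance $\lesssim\delta^2$. By (A.3), the second is conditionally centered and has variance $\lesssim\delta^2$. The third is bounded by (A.5). By Lemma A.3, the fourth exceeds $\delta$ in absolute value with probability $\lesssim\delta$.

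Hence $|\hat h-X_V|\lesssim\sqrt\delta$, except with probability $\lesssim\delta$. Also $|\hat v-v(V)|\lesssim\delta$ by (A.3). Taking $\delta$ small proves (a).

*Part (b).* At most $\tilde s$ invalid moments are ever checked, so it remains to count valid ones. By Lemma A.2, the expected number sampled at level $\tau$ is at most
$$3\kappa\sum_\ell|a_\ell|/\tau\le3C\kappa\sqrt r/\tau.$$
On the event in Lemma A.3, the sampling probabilities of the valid moments in Step 4 sum to at most
$$2\kappa\sum_{V\cap H}|y_\ell|+2\kappa(1+\tilde s)\sum_Vy_\ell^2,$$
where $\mathbb E\sum_Vy_\ell^2\le C^2$.

Let $\tau_*$ be the largest $\tau\in\{1,2,4,\dots\}$ with $\Psi(\tau)\ge\kappa(1+\tilde s)/(\delta\sqrt r)$. If there is none, then $\sqrt r=O_\delta(1+\tilde s)$. The preceding bounds and Markov's inequality then give $N=O_\delta(1+\tilde s)$.

Otherwise $\tau_*$ is a level. By Lemma A.2, it fails to be clean with probability at most $\kappa\tilde s/\{\sqrt r\Psi(\tau_*)\}\le\delta$. We may thus assume that Step 3 stops at a level of at least $\tau_*$. Then $H\subset\{\ell:|a_\ell|>\tau_*/\sqrt r\}$. On this fixed set, $\sum|a_\ell|\le C^2\sqrt r/\tau_*$. Markov's inequality gives
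$$N=O_\delta(1+\tilde s+\sqrt r/\tau_*).$$

We have $\Psi(\tau)\ge e^{-2\tau^2}$ for $\tau\ge1$. The maximality of $\tau_*$ therefore implies $e^{-8\tau_*^2}\le\kappa(1+\tilde s)/(\delta\sqrt r)$, so that
$$\log\{e+r/(1+\tilde s)^2\}=O_\delta(\tau_*^2).$$
In both cases $N=O_\delta(1+Q(r,\tilde s))$. The function $Q$ increases in both arguments, and multiplying $s$ by a constant changes it by at most a constant factor. Now (A.2) and (A.3) prove (b). ∎

## Appendix B. Proofs of the lower bounds

Rescale (2.1) by a constant so that $\Sigma\ge I$, and drop the subscript $n$. The next lemma shows that a dense violation $d$ can be imitated by a sparse random violation that checks are unlikely to expose.

**Lemma B.1.** *Fix $M\ge1$ and $\eta\in(0,1)$. Let $r\to\infty$ and $s=o(r)$ be integers, and suppose $\|d\|\le M$ and $\max_\ell|d_\ell|\le M/\sqrt r$. There are product priors $\Pi_0$ and $\Pi_1$ on $b$ with the following properties.*

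*(i) $\Pi_0(\|b\|_0>s)\le\eta$.*

*(ii) The mean of $b$ is zero under $\Pi_0$, and it is within $o(1)$ of $d$ in norm under $\Pi_1$. Under both priors, $\max_\ell\{\Pr(b_\ell\ne0)+\mathbb Eb_\ell^2\}\to0$.*

*(iii) Fix $h$. Let $P_1$ be the law under $b\sim\Pi_1$. Let $P^*$ be the artificial law in which $b\sim\Pi_0$, checks are answered according to $b$, and the data have mean $(h,b+d)$. Restrict both laws to the data, the randomization and the first $m$ answers of any procedure. Then their Kullback–Leibler divergence satisfies*
$$\mathrm{KL}(P^*\|P_1)\le\eta^2M^2+o(1)+O(m/Q(r,s)),$$
*where the last constant depends only on $\eta$ and $M$.*

**Proof.** Set $b_\ell=0$ when $d_\ell=0$. For any other coordinate, omit the subscript and put
$$x=\frac1{(1+s)|d|},\quad\lambda=\max(1,\log x),\quad u=\frac{\eta\,\mathrm{sgn}(d)}{\sqrt\lambda},\quad p=\frac du,\quad q=\frac{\eta(1+s)d^2}{M^2}.$$
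The product $|d|\sqrt\lambda$ increases in $|d|$. Hence, uniformly over coordinates,
$$p=O\Big(\sqrt{\log\{e+r/(1+s)^2\}/r}\Big)=o(1),\qquad q\le(1+s)/r=o(1).\tag{B.1}$$
We may assume that $p\le1/4$. Write $[u]$ for the point mass at $u$, and let the marginals of the priors be
$$\Pi_0:\ (1-q)[0]+q\mathcal N(0,1),\qquad \Pi_1:\ (1-q)\{(1-p)[0]+p[u]\}+q\mathcal N(-d,1).$$
Since $\sum_\ell q_\ell\le\eta(1+s)$, Markov's inequality gives (i). The mean under $\Pi_1$ is $(1-2q)d$, so (B.1) gives (ii).

For (iii), write $(X,T)$ as $(h,U)$ plus independent Gaussian noise with covariance $\Sigma-\mathrm{diag}(0,I_k)$. Here $U$ is the mean of $T$ plus $\mathcal N(0,I_k)$ noise. Revealing $U$ can only increase the divergence. Given $U$, the answers for different moments are independent. By the chain rule, the divergence is at most that of $U$ plus $m$ times the largest conditional divergence of a single answer. We bound these two quantities in turn.

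*The divergence of $U$.* Let $\varphi_t$ be the $\mathcal N(t,1)$ density, and let $f=(1-p)\varphi_0+p\varphi_u$. By convexity, one coordinate contributes at most $\mathrm{KL}(\varphi_d\|f)+qd^2$. Use $\int\varphi_t\varphi_{t'}/\varphi_0=e^{tt'}$ and $d=pu$ to obtain
$$\mathrm{KL}(\varphi_d\|f)\le\int\frac{(\varphi_d-f)^2}{(1-p)\varphi_0}=\frac1{1-p}\sum_{j\ge2}\frac{(d^j-pu^j)^2}{j!}\le p^2u^4\le\eta^2d^2.$$
Summing over coordinates gives $\eta^2M^2+o(1)$.

*The divergence of an answer.* Condition on $U_\ell=d+w$. By Bayes' rule, the probabilities of the answers "valid" and "invalid" are proportional to
$$(1,\ \varrho)\ \text{ under }P^*,\qquad\big((1-p)e^{d^2/2},\ \varrho+\Delta\big)\ \text{ under }P_1,$$
where
$$\varrho=\frac{q\,e^{w^2/4}}{\sqrt2(1-q)},\qquad\Delta=p\,e^{uw+ud-u^2/2+d^2/2}\le p\,e^{|uw|}.$$

Let $(c_i)$ and $(c_i')$ be positive vectors with $\sum c_i\ge1$. The inequality $\log t\le t-1$ shows that the divergence between their normalizations is at most $\sum(c_i-c_i')^2/c_i'$. Also $1-p\le(1-p)e^{d^2/2}\le1$. The divergence of the answer is therefore at most $2p^2+\Delta^2/(\varrho+\Delta)$.

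Since $\varrho+\Delta\ge\varrho^{1/\lambda}\Delta^{1-1/\lambda}$ and $\lambda u^2\le1$,
$$\frac{\Delta^2}{\varrho+\Delta}\le p\Big(\frac{\sqrt2p}q\Big)^{1/\lambda}\exp\Big(2|uw|-\frac{w^2}{4\lambda}\Big)\le e^4p\Big(\frac{\sqrt2M^2x\sqrt\lambda}{\eta^2}\Big)^{1/\lambda}.\tag{B.2}$$
This bound does not depend on $w$.

If $x\ge1$, then (B.2) is $O(p)$, and $p=\sqrt\lambda/\{\eta x(1+s)\}=O(1/(1+s))$. If $x<1$, then $\lambda=1$, and (B.2) is $O(px)$ with $px=1/\{\eta(1+s)\}\le p$. In that case $p^2=O(1/r)$ as well.

In both cases the divergence of an answer is $O(\min\{p,1/(1+s)\})$. By (B.1), this is $O(1/Q(r,s))$. ∎

**Proof of Theorem 3.2.** Let $P_0$ be the law under $h=0$ and $b\sim\Pi_0$.

(a) Let $d$ be $a(D)$ with its $r$ largest entries in absolute value set to zero. Then $\gamma<\|d\|\le C$, $\max_\ell|d_\ell|\le C/\sqrt r$ and $a(D)'d=\|d\|^2$. Apply Lemma B.1 with $h=0$ and $\eta=1/2$. Since $a(V)'b=0$,
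$$X_V-X_D=a(D)'b+(a(D)-a(V))'(T-b).$$
Under both priors, Lemmas A.1 and B.1(ii) show that the second term is $o_p(1)$ and that $\mathrm{Var}(a(D)'b)\to0$. The uniform oracle property then gives
$$\hat h-X_D=o_p(1)\ \text{ under }P_0,\qquad\hat h-X_D=\|d\|^2+o_p(1)\ \text{ under }P_1.$$

Let $\mathcal E=\{N\le m,\ |\hat h-X_D|\le\gamma^2/2\}$. This event is determined by the data, the randomization and the first $m$ answers, and $P_1(\mathcal E)\to0$.

Lemma B.1(iii) shows that $\mathrm{KL}(P^*\|P_1)$ is bounded. Conditioning on $b$ shows that $\mathrm{KL}(P_0\|P^*)\le\|d\|^2/2$. For any two laws,
$$P(\mathcal E)\log\{1/P'(\mathcal E)\}\le\mathrm{KL}(P\|P')+\log2.$$
Applying this twice gives $P^*(\mathcal E)\to0$ and then $P_0(\mathcal E)\to0$. Hence $P_0(N\le m)\to0$. The claim follows because $\Pi_0(\|b\|_0\le s)\ge1/2$.

(b) Let $d=t\,\mathrm{Cov}(T,X)/v(\emptyset)$. We have $\mu_\ell=\mathrm{Cov}(T_\ell,X)^2/\mathrm{Var}(T_\ell)$, so Lemma B.1 applies with $h=t$ and an $M$ that does not depend on $\eta$.

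Let $\mathcal E=\{t\notin CI,\ N\le m\}$. Coverage gives $P_1(\mathcal E)\le\alpha+o(1)$. Pinsker's inequality then gives $P^*(\mathcal E)\le\alpha+\eta M+o(1)$.

Given $b$, the laws $P_0$ and $P^*$ use the same answers and differ only by the mean shift $(t,d)$. This shift is $t/v(\emptyset)$ times the first column of $\Sigma$, so its Mahalanobis length is $|t|/\sqrt{v(\emptyset)}$. By the Neyman–Pearson lemma,
$$P_0(\mathcal E)\le\Phi\big(\Phi^{-1}(P^*(\mathcal E))+|t|/\sqrt{v(\emptyset)}\big).$$
The infimum in the theorem is at most $P_0(\mathcal E)/(1-\eta)$. Let $n\to\infty$ and then $\eta\to0$. ∎

**Proof of Corollary 3.3.** For sufficiency, apply Theorem 3.1 with $\epsilon\to0$ slowly, using $r_\gamma\le k$ and $s_\gamma\le s_n$. For necessity, suppose that $m_n/Q(k,s_n)$ is bounded along a subsequence. Theorem 3.2(a) with $r_n=\lceil ck\rceil-1$ gives a contradiction on that subsequence. ∎

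## Appendix C. Proof of Theorem 3.4

We use Theorem 1 of Bonis (2020). For i.i.d. centered vectors $Y_i\in\mathbb R^j$ with identity covariance, the quadratic Wasserstein distance between $n^{-1/2}\sum_iY_i$ and $\mathcal N(0,I_j)$ is at most a universal constant times
$$j^{1/4}\,\big\|\mathbb E[Y_1Y_1'\|Y_1\|^2]\big\|_F^{1/2}\,n^{-1/2}.$$
It suffices to argue along an arbitrary sequence of distributions in $\mathcal P_n$.

*Pilot estimates.* Assumption 3.1(iii) and (iv) give $\|\hat\Gamma-\Gamma\|_F=O_p(\sqrt{k/n_0})$. By (ii), the sample covariance at $\theta_o$ has Frobenius error $O_p(k/\sqrt{n_0})=o_p(1)$.

That covariance equals $\mathbf M'\mathbf M$, where $\mathbf M$ is the centered data matrix divided by $\sqrt{n_0}$. Hence $\|\mathbf M\|=O_p(1)$. Replacing $\theta_o$ by $\tilde\theta$ changes $\mathbf M$ by $O_p(\sqrt{k/n_0})$ in Frobenius norm. It follows that $\|\hat\Omega-\Omega\|_F=o_p(1)$.

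By (i), the population version $G$ of $\hat G$ has singular values bounded above and away from zero. Therefore $\hat\Lambda$ and $\hat\Sigma$ are consistent in operator norm for their population versions $\Lambda$ and $\Sigma$. With probability approaching one, $\hat\Sigma$ meets the eigenvalue bounds of Assumption 2.1 for a fixed constant, which we use in the procedure.

*Gaussian approximation.* Put $U_n=\sqrt{n_1}\{\bar g(\theta_o)-\mathbb Eg(Z,\theta_o)\}$. A Taylor expansion and (iii) show that
$$\varepsilon_n\equiv\sqrt{n_1}\{\bar g(\tilde\theta)-\bar g(\theta_o)-\hat\Gamma(\tilde\theta-\theta_o)\}$$
has norm $O_p(\sqrt{nk}/n_0)=o_p(\eta_n)$. Since $\hat\Lambda\hat G=I$, definition (3.1) gives, whatever the value of $\beta$,
$$\sqrt{n_1}\begin{pmatrix}\dot\theta-\theta_o\\ \dot\beta-\beta\end{pmatrix}=-\hat\Lambda(U_n+\varepsilon_n+\eta_n\hat\Omega^{1/2}\chi).\tag{C.1}$$

By (ii), the matrix in Bonis's bound has operator norm $O(k)$, and hence Frobenius norm $O(k^{3/2})$. So there is a vector $U^\circ\sim\mathcal N(0,\Omega)$, independent of the pilot and of $\chi$, with
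$$\|U_n-U^\circ\|=O_p(k/\sqrt n)=o_p(\eta_n).$$

Condition on everything except $\chi$. Replacing $U_n+\varepsilon_n$ by $U^\circ$ then changes the law of (C.1) by $o_p(1)$ in total variation. Given the pilot, $U^\circ+\eta_n\hat\Omega^{1/2}\chi$ has law $\mathcal N(0,\Omega+\eta_n^2\hat\Omega)$. Because $\|\hat\Omega-\Omega\|_F=o_p(1)$, this law is within $o_p(1)$ of $\mathcal N(0,(1+\eta_n^2)\hat\Omega)$ in total variation.

Given the pilot, $(X,T)$ is thus within $o_p(1)$ in total variation of experiment (2.1) with covariance $\hat\Sigma$ and the same valid set $V$. For each fixed $\epsilon$, both bounds of Theorem 3.1 therefore hold up to $o(1)$.

The standard errors are uniformly consistent, and the oracle weights are consistent in norm. With probability approaching one, the counts (2.2) computed from $\hat\Sigma$ at tolerance $\gamma$ are then at most the population counts at tolerance $\gamma/2$. Eventually $\gamma_n\le\gamma/2$ and $\omega_n\ge M$. All these statements are uniform over $\mathcal P_n$. Letting $\epsilon\to0$ slowly gives (c), $\hat v=v(V)+o_p(1)$, and $\hat h=X_V+o_p(1)$, where $X_V$ is computed from $\hat\Sigma$.

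*The influence function.* Let $\mathrm{diag}(\sigma)$ have entries $\sigma_\ell$, and put
$$c'=\big(e_1',\,-a(V)'\mathrm{diag}(\sigma)^{-1}\big)\Lambda.$$
By (C.1), $X_V-h=-\hat c'(U_n+\varepsilon_n+\eta_n\hat\Omega^{1/2}\chi)$. The vector $\hat c$ depends only on the pilot and satisfies $\|\hat c-c\|=o_p(1)$. Hence $X_V-h=-c'U_n+o_p(1)$.

Since $\Lambda G=I$, we have $c'\Gamma=e_1'$ and $c_B=0$. Let $\tilde c$ be any vector with these two properties. By the Gauss–Markov theorem, $\tilde c'U_n$ has variance at least that of $(\tilde c'G)\Lambda U_n$. By the definition of $a(V)$, the latter variance is at least $v(V)=c'\Omega c$.

So $c$ minimizes the variance subject to the two constraints. The unique minimizer is the efficient GMM weight vector on the trusted and valid moments. Hence $-c'U_n$ is the normalized sum of $\psi_V(Z_i)$ over the main sample. Since $n_0/n\to0$, part (a) follows.

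Finally, $v(V)$ is bounded away from zero and $\mathbb E\psi_V^4$ is bounded. Lyapunov's central limit theorem gives (b). ∎
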